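# The Maximum Bias of Gaussian Process Regression with the Trimmed Marginal Likelihood on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression with the trimmed marginal likelihood is known to reject outliers that tend to infinity while the sample size $n$ stays fixed. We determine how far this guarantee can be made uniform in $n$. We consider global maximizers, the squared exponential kernel with length-scales in a compact set, a regular grid in $[0,1]^d$, an analytic regression function and Gaussian noise. If a sufficiently small fixed fraction of the responses is replaced, the worst-case error of the posterior mean is $\exp(\Theta((n/\log n)^{1/(d+1)}))$. The largest outliers that escape trimming are of the same order. The lower bound on the error already holds for bounded outliers, on which an untrimmed GP has bounded mean squared error over the grid. We also find the order of the contamination fraction at which uniform consistency is lost: it is $(\log n/n)^{2d/(3d+1)}$, for every fixed trimming ratio. Finally, a cap on the signal-to-noise ratio restores consistency for $n^{1-o(1)}$ outliers.

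## 1 INTRODUCTION

Robust regression methods are often compared by their breakdown point, the fraction of outliers needed to make the error infinite. However, a finite error can still be very large. The more informative quantity is the maximum bias, the largest error that a given number of outliers can cause.

Andrade and Takeda [2023] introduced the $\nu$-GP, which maximizes the marginal likelihood jointly over the hyper-parameters and over a subset $S$ of $\lceil(1-\nu)n\rceil$ observations. Their Proposition 1 states that up to $\lfloor\nu n\rfloor$ outliers are all excluded from $S$ once they are large enough, and they interpret $\nu$ as the breakdown point. This leaves two questions open. How large is large enough? And how much damage can smaller outliers do?

Here we answer both questions with matching upper and lower bounds. We keep their kernel and parameter space, and assume a grid design, an analytic regression function and Gaussian noise. For example, let $d=1$ and replace $k$ responses, with $k/n$ below a small constant. If $k\ll\sqrt{n\log n}$, the $\nu$-GP is uniformly consistent. If $k\gg\sqrt{n\log n}$, its maximum bias is

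$$\exp\Big(\Theta\big(k/\sqrt{n\log n}\big)\Big),$$

and bounded outliers suffice to cause it (Section 3).

The reason is that outliers need not be noisy. Each outlier that lies exactly on a smooth curve improves the log likelihood by a constant. Together, the outliers can pay for an enormous signal variance, which the squared exponential kernel penalizes only polylogarithmically. The posterior mean can then explode in a region whose observations have been trimmed (Section 4). Capping the signal-to-noise ratio limits this effect (Section 5).

## 2 RELATED WORK

The closest result is the rejection guarantee of Andrade and Takeda [2023]. Maximum bias is a classical criterion in linear regression [Martin et al., 1989], but we know of no earlier quantitative bias bound for the $\nu$-GP.

**Robust Non-parametric Regression** Altamirano et al. [2024] bound a posterior influence function for a reweighted GP. Ament et al. [2024] give approximation guarantees for the greedy selection of outliers. Both analyses keep the kernel hyper-parameters fixed, whereas our lower bound arises from learning them. Zhao and Wan [2023] and Moradi et al. [2025] study adversarial corruption over smoothness classes, using other estimators. In contrast to their minimax bounds, our threshold belongs to the method and not to the estimation problem.

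**Squared Exponential Kernel** Polylogarithmic bounds on its log-determinant go back to Seeger et al. [2008], and Belkin [2018] bounds kernel eigenvalues by approximation theory. Karvonen and Oates [2026] show that this kernel leads to overconfidence and ill-conditioning. Qaqish et al. [2026] derive the asymptotics of maximum likelihood for a well-specified GP on a compact parameter set. Our kernel estimates (Lemma 2) use the standard polynomial methods of this literature.

**Polynomial Inequalities** Kane et al. [2017] use the growth of Chebyshev polynomials near the boundary to prove lower bounds for polynomial regression. Our Lemma 1 is a grid version of the Remez inequality; for general discrete versions see Yomdin [2011]. Our construction borrows the principle of superoscillation: a function that locally oscillates faster than its bandwidth suggests must be exponentially large elsewhere [Ferreira and Kempf, 2006]. It also uses the familiar binomial amplification polynomial [Buhrman et al., 2007]. What is new is the proof that the trimmed marginal likelihood can be forced to select such a function, together with the matching upper bound.

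## 3 MAXIMUM BIAS

Fix $d\ge1$, $\nu\in(0,1)$, a non-empty compact set $\mathbb D\subset(0,\infty)^d$, and a function $f_0$ that is real analytic on a neighborhood of $[0,1]^d$. Let $n=N^d$, and let $x_1,\dots,x_n$ be the grid $\{0,\frac1{N-1},\dots,1\}^d$. The clean responses are

$$y_i^0=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}N(0,1).$$

Since the method is scale equivariant, the unit variance is no restriction. A *$k$-contamination* is any vector $y$ that differs from $y^0$ in at most $k$ coordinates.

The model is a zero mean GP with covariance function

$$\eta\exp\Big(-\sum_{j=1}^d\frac{(x(j)-x'(j))^2}{2l_j}\Big)$$

and Gaussian noise of variance $\sigma^2$. Let $\theta=(\eta,l,\sigma^2)\in(0,\infty)\times\mathbb D\times(0,\infty)$ and $m=\lceil(1-\nu)n\rceil$. The $\nu$-GP solves

$$\underset{S,\theta}{\text{maximize}}\ \log p(y_S\mid X_S,\theta),\quad\text{subject to }|S|=m.\tag{1}$$

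The supremum need not be attained. We therefore call $(S,\theta)$ a *fit* if its objective is within $1$ of the supremum. Fits exist almost surely for $k<m$, because $y_S\neq0$ and the correlation matrices are positive definite uniformly over $\mathbb D$.

We write $\hat f$ for the posterior mean given $(y_S,\theta)$, and $\|\cdot\|$ for the supremum norm on $[0,1]^d$. Positive constants $c,C$ depend only on $(d,\nu,\mathbb D,f_0)$ and may change from line to line.

### 3.1 MATCHING UPPER AND LOWER BOUNDS

Define

$$\Phi:=\Big(\frac{k}{\log n}\Big)^{\frac1{d+1}}\Big(\frac kn\Big)^{\frac1{2d}}.$$

**Theorem 1.** *In the above setting, there are constants $\varepsilon_0,c,C>0$ such that, for every sequence $k=k_n$ with $n^{1/4}\le k\le\varepsilon_0n$, the following hold with probability tending to one.*

*(a) For every $k$-contamination and every fit,*

$$\|\hat f-f_0\|\le C\Phi^de^{C\Phi},\qquad \max_{i\in S}|y_i|\le C(\sqrt n+e^{C\Phi}).$$

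*(b) If $\Phi\ge C$, there is a $k$-contamination, with all replaced responses in $[-C,C]$, for which every fit satisfies*

$$\max_i|\hat f(x_i)-f_0(x_i)|\ge e^{c\Phi}.$$

*(c) If $\Phi\ge C$, there is a $k$-contamination for which every fit keeps in $S$ at least $ck$ replaced responses that exceed $e^{c\Phi}$.*

*The positions and values of the outliers in (b) and (c) do not depend on the noise.*

The proofs of all theorems are in the supplementary material.

### 3.2 CONSEQUENCES

**Corollary 1.** *In the same setting, let $k_*:=n(\log n/n)^{2d/(3d+1)}$. The supremum of $\|\hat f-f_0\|$ over all $k$-contaminations and fits tends to zero in probability if $k=o(k_*)$. It is bounded in probability if $k=O(k_*)$. It tends to infinity in probability if $k/k_*\to\infty$, even for bounded outliers.*

Indeed, $\Phi=(k/k_*)^{(3d+1)/(2d(d+1))}$ and $n^{1/4}\ll k_*\ll n$. Values of $k$ outside the range of Theorem 1 follow by monotonicity in $k$.

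**Corollary 2.** *In the same setting, let $k=\lfloor\varepsilon n\rfloor$ with fixed $\varepsilon\in(0,\varepsilon_0]$. With probability tending to one, the worst-case values of $\|\hat f-f_0\|$, of the root mean squared error (RMSE) over the grid, and of $\max_{i\in S}|y_i|$ are all*

$$\exp\Big(\Theta\big((n/\log n)^{1/(d+1)}\big)\Big).$$

*On the data of Theorem 1(b), an untrimmed GP has RMSE $O(1)$ over the grid, for any hyper-parameters.*

For the first claim, passing from the maximum error to the RMSE loses at most a factor $\sqrt n$. For the second, the fitted vector of an untrimmed GP has Euclidean norm at most $\|y\|_2=O(\sqrt n)$.

## 4 CONSTRUCTION OF THE OUTLIERS

### 4.1 REDUCTION TO TRIMMED LEAST SQUARES

Let $\mathcal P_D$ be the polynomials of total degree at most $D$, and set

$$D_0:=\lceil\log^2n\rceil,\qquad\Psi(D):=D^{d+1}\log D.$$

For the signal-to-noise ratio $\lambda=\eta/\sigma^2$, let $D(\lambda)$ be the smallest integer $D\ge D_0$ with $\lambda\le D^{D/2}$. Write

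$$z_i:=y_i-f_0(x_i),\qquad R(S,g):=\sum_{i\in S}(z_i-g(x_i))^2.$$

The next result shows that (1) behaves like trimmed polynomial regression with a degree penalty of order $\Psi$.

**Theorem 2.** *In the setting of Section 3, there is $\varepsilon_1>0$ such that the following holds with probability tending to one. For every $k$-contamination with $k\le\varepsilon_1n$ and every fit, $D:=D(\lambda)$ is at most $N/\log^2n$. Moreover, there is $p\in\mathcal P_D$ with $\|\hat f-f_0-p\|\le n^{-2}$ and*

$$R(S,p)+c\Psi(D)\le R(S',g)+C\Psi(D')\tag{2}$$

*for all $|S'|=m$, $D'\ge D_0$ and $g\in\mathcal P_{D'}$ that satisfy $\|g\|\le e^{D'}$ and $R(S',g)\le n^2$.*

### 4.2 OUTLIER POSITIONS AND VALUES

The construction uses constants $\kappa>0$, $L\ge4$ and $M\in\mathbb N$, which are fixed in the proof. Let $B$ be the smallest positive integer with

$$a:=\frac{128d^2L}{B^2}\le\frac12\Big(\frac kn\Big)^{1/d},\qquad\text{and let }\ \delta:=\frac1{LB^2}.$$

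Let $A\subset W$ index the grid points in $[0,\delta]^d\subset[0,a]^d$. Let $r$ be the largest integer with $\Psi(4rB)\le\kappa|A|$.

Write $s=\frac1d\sum_jx(j)$, and let $T_j$ be the Chebyshev polynomials. Define the polynomials

$$u:=\frac{1-T_B(1-2s)}{2B^2s},\qquad w:=\sum_{j=2r}^{4r}\binom{4r}ju^j(1-u)^{4r-j}.$$

The planted function is

$$g:=T_r\big(1-2x(1)/\delta\big)\,w\quad\text{for part (b)},\qquad g:=2^rw\quad\text{for part (c)}.$$

Let $t_0$ be the $(1-\nu)$-quantile of $\chi^2(1)$, and $H:=3\sqrt{t_0}$. We replace the responses in $W$ so that

$$z_i=\begin{cases}g(x_i),&i\in A,\\ H\cdot\big((N-1)x_i(1)\bmod M\big),&i\in W\setminus A.\end{cases}\tag{3}$$

The values on $A$ reward a fit for following $g$. The sawtooth on $W\setminus A$ cannot be followed by a polynomial of low degree, so a fit gains little by staying bounded there.

## 5 IMPROVED ROBUSTNESS

**Theorem 3.** *In the setting of Section 3, add the constraint $\eta/\sigma^2\le\exp(\log^3n)$ to (1). Then Theorem 1(a) holds with $\Phi$ replaced by $(\log n)^3(k/n)^{1/(2d)}$. In particular, the constrained $\nu$-GP is uniformly consistent under $o(n/\log^{6d}n)$ arbitrary outliers.*

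Thus the polynomial loss in Corollary 1 is caused by optimizing the signal-to-noise ratio without a bound.

## 6 CONCLUSIONS

On a grid with an analytic regression function and Gaussian noise, the rejection guarantee of the $\nu$-GP cannot be improved to a threshold polynomial in $n$. For small contamination fractions, we determined the logarithm of the maximum bias up to constants. We also located the number of outliers at which uniform consistency ends.

The results are asymptotic, with $d$ fixed, and the constants are not optimized. The upper bound requires $k\le\varepsilon_0n$ and does not cover the whole range $k\le\nu n$. Like the original guarantee, our results concern the global optimum of (1). They make no claim about the stationary points found by local optimization.

## References

M. Altamirano, F.-X. Briol, and J. Knoblauch. Robust and conjugate Gaussian process regression. In *ICML*, 2024.

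S. Ament, E. Santorella, D. Eriksson, B. Letham, M. Balandat, and E. Bakshy. Robust Gaussian processes via relevance pursuit. In *NeurIPS*, 2024.

D. Andrade and A. Takeda. Robust Gaussian process regression with the trimmed marginal likelihood. In *UAI*, 2023.

M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. In *COLT*, 2018.

P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.

H. Buhrman, I. Newman, H. Röhrig, and R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 2007.

P. Ferreira and A. Kempf. Superoscillations: faster than the Nyquist rate. *IEEE Transactions on Signal Processing*, 2006.

D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *FOCS*, 2017.

T. Karvonen and C. J. Oates. Why not to use the Gaussian kernel. arXiv:2608.26974, 2026.

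R. D. Martin, V. J. Yohai, and R. H. Zamar. Min-max bias robust regression. *Annals of Statistics*, 1989.

P. Moradi, H. Akbarinodehi, and M. A. Maddah-Ali. Adversarial robustness of nonparametric regression. arXiv:2505.17356, 2025.

A. Qaqish, S. Banerjee, and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.

M. Seeger, S. Kakade, and D. Foster. Information consistency of nonparametric Gaussian process methods. *IEEE Transactions on Information Theory*, 2008.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 2006.

Y. Yomdin. Remez-type inequality for discrete sets. *Israel Journal of Mathematics*, 2011.

P. Zhao and Z. Wan. Robust nonparametric regression under poisoning attack. arXiv:2305.16771, 2023.

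# SUPPLEMENTARY MATERIAL

Throughout, $n$ is sufficiently large, and $q_D:=\dim\mathcal P_D\asymp D^d$.

## A POLYNOMIAL AND KERNEL ESTIMATES

We use two classical inequalities for a univariate polynomial $p$ of degree at most $D$ on $[0,1]$ [Borwein and Erdélyi, 1995].

- **Remez.** If $|p|\le1$ outside a set of measure at most $\beta<1$, then $\|p\|\le\big(\frac{1+\sqrt\beta}{1-\sqrt\beta}\big)^D$.
- **Markov.** For all $h\ge1$, $\|p^{(h)}\|\le(2D^2)^h\|p\|/h!$.

Applying Markov's inequality in each variable shows that the absolute coefficients of $p\in\mathcal P_D$ sum to at most $C^D\|p\|$. Also, the tensor Chebyshev series of the analytic function $f_0$ converges geometrically. Hence there is $p_0\in\mathcal P_{D_0}$ with $\|f_0-p_0\|\le n^{-3}$.

**Lemma 1.** *Let $D\ge1$ and $p\in\mathcal P_D$.*

*(a) If $D^d\le b\le8^{-d}n$ and $|p|>1$ at no more than $b$ grid points, then $\|p\|\le\exp(CD(b/n)^{1/(2d)})$.*

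*(b) There is $c_0\in(0,1)$ such that $\|p\|\le C^D\max_{i\in S}|p(x_i)|$ whenever $D\le c_0N$ and $|S|=m$.*

*Proof.* Suppose that $|p|>1$ at no more than $(\zeta N)^d$ grid points, and that $\beta:=(\zeta N+2D)/(N-1)<1$. Let $\Lambda$ be the Remez bound for $\beta$. We claim that $\|p\|\le\Lambda^d$.

For $d=1$ we may assume that $p$ is not constant. If $|p|$ exceeds $1$ in a grid cell $[v,v')$, then either $|p(v)|>1$ or the cell contains a root of $p^2-1$. There are at most $\zeta N+2D$ such cells, so the Remez inequality applies.

For $d>1$, at most $(\zeta N)^{d-1}$ grid lines in the first direction contain more than $\zeta N$ exceptional points. On the whole of every other such line, $|p|\le\Lambda$. Now apply induction to $p(v,\cdot)/\Lambda$ for each $v\in[0,1]$.

For (a), take $\zeta=(b/n)^{1/d}$, so that $\beta\le4\zeta\le1/2$. For (b), rescale $p$ and take $\zeta=\nu^{1/d}$ and $c_0=(1-\zeta)/5$, so that $\beta\le(1+\zeta)/2$. ∎

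Let $\mathcal H_l$ be the reproducing kernel Hilbert space for $\eta=1$, with norm $\|\cdot\|_l$. For $|S|=m$, let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of the corresponding kernel matrix $K_S$. Note that $\mu_1\le n$.

**Lemma 2.** *Uniformly in $l\in\mathbb D$, $|S|=m$ and $D\ge1$:*

*(a) The Taylor polynomial $p\in\mathcal P_D$ of $f\in\mathcal H_l$ at the origin satisfies $\|f-p\|\le(C/D)^{D/2}\|f\|_l$.*

*(b) For $p\in\mathcal P_D$, there is $f\in\mathcal H_l$ with $\|f-p\|\le(C/D)^D\|p\|$ and $\|f\|_l\le(CD)^{2D}\|p\|$.*

*(c) If $j>q_D$, then $\mu_j\le n(C/D)^D$. If $j\le q_D$ and $D\le c_0N$, then $\mu_j\ge(CD)^{-D}$. Finally, $\mu_m\ge(CN)^{-dN}$.*

*Proof.* (a) For $v\in[0,1]^d$, the functional $f\mapsto\partial_v^hf(x)$ has squared norm $(2h-1)!!\,(\sum_jv(j)^2/l_j)^h\le C^hh!$. Use Taylor's theorem with $h=D+1$.

(b) Let $U(x)=\sum_jx(j)^2/(2l_j)$. The functions $e^{-U}x^\alpha/\sqrt{\alpha!\,l^\alpha}$ form an orthonormal basis of $\mathcal H_l$ [Steinwart et al., 2006]. The coefficient bound therefore gives

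$$\|e^{-U}p\|_l\le(CD)^{D/2}\|p\|\qquad(p\in\mathcal P_D).\tag{4}$$

Take $f=e^{-U}p\sum_{j\le D}U^j/j!$. Then $|f-p|\le|p|\,U^{D+1}/(D+1)!$, and (4) applies with degree $3D$.

(c) The numbers $\sqrt{\mu_j}$ are the singular values of the evaluation map $\mathcal H_l\to\mathbb R^S$. By (a), this map is within $\sqrt n(C/D)^{D/2}$ of a map of rank at most $q_D$, which gives the first bound.

By (4) and Lemma 1(b), the map is bounded below by $(CD)^{-D/2}$ on the $q_D$-dimensional space $e^{-U}\mathcal P_D$. This gives the second bound.

The Lagrange basis polynomials for $N$ equispaced points are bounded by $(2e)^N$. Thus, for $v\in\mathbb R^S$, tensor interpolation yields $p\in\mathcal P_{dN}$ with $e^{-U}p=v$ on $S$ and $\|p\|\le C^N\|v\|_2$. By (4), $v^TK_S^{-1}v\le\|e^{-U}p\|_l^2\le(CN)^{dN}\|v\|_2^2$. ∎

## B PROOF OF THEOREM 2

### B.1 THE PROFILE LIKELIHOOD

Define $\Gamma:=\log\det(I+\lambda K_S)$ and

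$$Q:=y_S^T(I+\lambda K_S)^{-1}y_S=\min_{f\in\mathcal H_l}\Big\{\sum_{i\in S}(y_i-f(x_i))^2+\frac{\|f\|_l^2}{\lambda}\Big\}.\tag{5}$$

The minimizer in (5) is the posterior mean. We have $-2\log p(y_S\mid X_S,\theta)=m\log(2\pi\sigma^2)+Q/\sigma^2+\Gamma$. Optimizing $\sigma^2$ for fixed $\lambda$ shows that every fit is within $2$ of the infimum of

$$F(S,\lambda,l):=m\log Q+\Gamma.$$

For $D=D(\lambda)$, we claim that

$$\Gamma\le C\Psi(D),\qquad\text{and}\qquad\Gamma\ge c\Psi(\min(D,N))\ \text{ if }D>D_0.\tag{6}$$

By Lemma 2(c), $\Gamma\le q_D\log(1+\lambda n)+\lambda n^2(C/D)^D$, which gives the upper bound. For the lower bound, apply Lemma 2(c) with degree $\lfloor\min(D/8,c_0N)\rfloor$. It gives at least $c\min(D,N)^d$ indices $j$ with

$$\lambda\mu_j\ge(D-1)^{(D-1)/2}(CD)^{-D/8}\ge D^{D/4}.$$

### B.2 THE TRIMMED NOISE

Let $\xi^2_{(j)}$ be the $j$-th smallest squared noise value. Set

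$$t:=\xi^2_{(m)},\qquad\rho(v):=\min(v^2,t),\qquad R_0:=\sum_{j\le m}\xi^2_{(j)}=\sum_{i=1}^n\rho(\xi_i)-(n-m)t.$$

With probability tending to one, $t\in[t_0/2,2t_0]$, $cn\le R_0\le Cn$, $\xi^2_{(m+\lfloor\nu n/4\rfloor)}\le C$ and $\max_i|\xi_i|\le n/2$. We assume this from now on.

**Lemma 3.** *For any non-random index set $I$, with probability tending to one, all $D\ge1$ and $p\in\mathcal P_D$ satisfy*

$$\sum_{i\in I}\big[\rho(\xi_i-p(x_i))-\rho(\xi_i)\big]\ge c\sum_{i\in I}\min(p(x_i)^2,1)-CD^d\log n.$$

*The constants do not depend on $I$.*

*Proof.* First fix $\tau\in[t_0/3,2t_0]$ and $v\in\mathbb R^n$. Let

$$Z_i=\min((\xi_i-v_i)^2,\tau)-\min(\xi_i^2,\tau),\qquad V=\sum_{i\in I}\min(v_i^2,1).$$

Then $|Z_i|\le C\min(|v_i|,1)$. For $b>0$, the derivative of $P(|\xi_i-v_i|>b)$ in $v_i$ is $\sqrt{2/\pi}\,e^{-(b^2+v_i^2)/2}\sinh(bv_i)$. Integrating over $b^2\in[0,\tau]$ shows that $EZ_i$ is even in $v_i$, increasing in $|v_i|$, and at least $2c\min(v_i^2,1)$. For $V,h>0$, Hoeffding's inequality gives

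$$P\Big(\sum_{i\in I}Z_i\le cV-h\Big)\le\exp\Big(-\frac{(cV+h)^2}{CV}\Big)\le e^{-4ch/C}.$$

The case $V=0$ is trivial.

Now clip the values $p(x_i)$ to $[-n,n]$, and round them and $t$ down to multiples of $1/n$. This changes both sums in the lemma by $O(1)$. The rounded vector is determined by which of at most $3n^3$ half-spaces in $\mathbb R^{q_D}$ contain the coefficient vector of $p$. It therefore takes at most $(3n^3+1)^{q_D}$ values. Take $h$ to be a large multiple of $q_D\log n$. A union bound over these vectors, the $O(n)$ values of $\tau$, and all $D$ completes the proof. ∎

For $|S|=m$ and $p\in\mathcal P_D$, let $\ell_i:=\rho(z_i-p(x_i))$ if $i\in S$, and $\ell_i:=t$ otherwise. Then

$$R(S,p)\ge\sum_{i=1}^n\ell_i-(n-m)t,\qquad\ell_i\ge\rho(z_i-p(x_i)).\tag{7}$$

Replacing one response changes its value of $\rho$ by at most $t$. Hence, by Lemma 3, every $k$-contamination satisfies

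$$R(S,p)\ge R_0+c\sum_{i=1}^n\min(p(x_i)^2,1)-tk-CD^d\log n.\tag{8}$$

If $k\le\nu n/4$, choosing the $m$ unchanged responses with smallest $|\xi_i|$ gives

$$\min_{|S'|=m}R(S',0)\le\sum_{j=k+1}^{m+k}\xi^2_{(j)}\le R_0+Ck.\tag{9}$$

### B.3 EXCLUDING INTERPOLATION

Since $\sigma^2$ has no lower bound, very large $\lambda$ needs a separate argument.

**Lemma 4.** *There is $\varepsilon_1>0$ such that, with probability tending to one, $F(S,\lambda,l)\ge n\log^2n$ for every $k$-contamination with $k\le\varepsilon_1n$ and every $(S,\lambda,l)$ with $D(\lambda)>N/\log^2n$.*

*Proof.* Apply Lemma 2(c) with a degree proportional to $N$ for which $q_D\le m/2$. This gives a constant $\gamma>0$ with $\mu_j\le N^{-\gamma N}$ for all $j>m/2$. Applying it with degree $\lfloor\min(c_0,\gamma/4)N\rfloor$ gives a constant $\alpha>0$ such that at least $\alpha n$ eigenvalues are at least $2N^{-\gamma N/2}$. Moreover, $\mu_m\ge N^{-2dN}$. Set

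$$\varepsilon_1:=\min\Big(\frac{\alpha\gamma}{24d},\frac\nu4,\frac{1-\nu}8\Big),\qquad h:=\lfloor3\varepsilon_1n\rfloor,\qquad\mu_*:=\mu_{m-h+1}\le N^{-\gamma N}.$$

Take a net in $\mathbb D$ with mesh $N^{-3dN}$ and at most $n^{Cn}$ points. Moving $l$ to the net changes $K_S$ by at most $CnN^{-3dN}\le\mu_m/2$ in operator norm. It thus changes $I+\lambda K_S$ by at most a factor $2$ in the positive semidefinite order, and $F$ by $O(n)$. It suffices to treat $l$ in the net.

Let $E$ be the span of the first $m-h$ eigenvectors of $K_S$. For $J\subset S$ with $|J|\le\varepsilon_1n$, the subspace $E+\mathbb R^J$ has codimension at least $\varepsilon_1n$ in $\mathbb R^S$. The coordinates of $y^0_S$ in an orthonormal basis of its complement are independent normals with variance one. Therefore

$$P\big(\operatorname{dist}(y^0_S,E+\mathbb R^J)<n^{-b}\big)\le n^{-b\varepsilon_1n}.$$

There are at most $4^nn^{Cn}$ choices of $(S,J,l)$. For a large constant $b$, with probability tending to one, none of these events occurs. Then every contamination has $Q\ge n^{-2b}/(1+\lambda\mu_*)$, and so

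$$F\ge\sum_{j=1}^m\log\frac{1+\lambda\mu_j}{1+\lambda\mu_*}-2bm\log n.$$

If $\lambda\mu_*\le1$, then by (6) the sum is at least $\Gamma-m\ge cnN/\log^{2d+2}n$.

If $\lambda\mu_*>1$, at least $\alpha n$ terms are at least $\log(\mu_j/(2\mu_*))\ge\frac\gamma2N\log N$. Each of the last $h$ terms is at least $\log(\mu_j/\mu_*)\ge-2dN\log N$. All other terms are non-negative. The sum is therefore at least $\frac{\alpha\gamma}4nN\log N$.

In both cases the bound is of larger order than $n\log^2n$. ∎

### B.4 COMPLETING THE PROOF

Decrease $\varepsilon_1$ so that $t\varepsilon_1n\le R_0/4$. Let $(S',g,D')$ be as in Theorem 2. Applying Lemma 2(b) to $p_0+g$ gives $f'\in\mathcal H_l$ with

$$\|f'-f_0-g\|\le n^{-2},\qquad\|f'\|_l^2\le\lambda':=(D')^{5D'}.$$

Note that $D(\lambda')\le10D'$. By (5) and (6), the triple $(S',\lambda',l)$ has $Q'\le R(S',g)+2$ and $\Gamma'\le C\Psi(D')$. Every fit satisfies

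$$m\log Q+\Gamma\le m\log Q'+\Gamma'+2.\tag{10}$$

First take $g=0$, $D'=D_0$ and $S'$ from (9). This gives $F\le m\log(Cn)$. Hence $Q\le Cn$, and $D\le N/\log^2n$ by Lemma 4.

By (5), $\|\hat f\|_l^2\le CnD^{D/2}$. By Lemma 2(a), the Taylor polynomial of $\hat f$ of degree $D$ is within $n^{-3}$ of $\hat f$. Subtracting $p_0$ from it defines $p$, with $\|\hat f-f_0-p\|\le n^{-2}$. By (5) and (8),

$$Q\ge R(S,p)-1\ge R_0/2.$$

Thus $c\le Q/m\le C$.

For general $(S',g,D')$, insert $\log(Q'/Q)\le(Q'-Q)/Q$ into (10) to get

$$Q+\frac Qm\Gamma\le Q'+\frac Qm(\Gamma'+2).$$

By (6), $\Gamma\ge c\Psi(D)-c\Psi(D_0)$. Since $D_0\le D'$, this proves (2). ∎

## C PROOF OF THEOREM 1(a) AND THEOREM 3

Take $\varepsilon_0\le\varepsilon_1$. Use (2) with $g=0$ and $D'=D_0$, together with (8) and (9). Since $D\ge\log^2n$, we have $D^d\log n=o(\Psi(D))$. Since $k\ge n^{1/4}$, we have $\Psi(D_0)\le k$. Hence, for a constant $C_1$,

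$$\sum_{i=1}^n\min(p(x_i)^2,1)+\Psi(D)\le C_1k.\tag{11}$$

In particular, $D\le C(k/\log n)^{1/(d+1)}$, so

$$\varphi:=D(k/n)^{1/(2d)}\le C\Phi.$$

Require also $\varepsilon_0\le8^{-d}/C_1$. Lemma 1(a) with $b=C_1k$ then gives $\|p\|\le e^{C\varphi}$.

Suppose that $\varphi\le1$. By Markov's inequality, $|p|\ge\|p\|/2$ on a subcube of side $1/(4dD^2)$. Since $N/D^2=k^{1/d}/\varphi^2\to\infty$, this subcube contains at least $cnD^{-2d}$ grid points. As $\|p\|\le C$, (11) gives $\|p\|^2\le CD^{2d}k/n=C\varphi^{2d}$.

In either case $\|p\|\le C\varphi^de^{C\varphi}$. Since $n^{-2}\le\varphi^d$, the same bound holds for $\|\hat f-f_0\|$. For $i\in S$, we have $|z_i|\le\|p\|+\sqrt{R(S,p)}\le\|p\|+C\sqrt n$. This proves Theorem 1(a).

The only competitor needed for this argument has $\lambda'=D_0^{5D_0}\le\exp(\log^3n)$. The argument therefore also applies under the constraint of Theorem 3. That constraint gives $D\le\lceil\log^3n\rceil$, and hence $\varphi\le C(\log n)^3(k/n)^{1/(2d)}$. ∎

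## D PROOF OF THEOREM 1(b) AND (c)

We use the contamination (3). In Steps 1 to 4, the constants $c,C$ do not depend on $\kappa,L,M$ or $\varepsilon_0$. How large $n$ must be may depend on all of them.

**Step 1: the planted polynomial.** Let $N_A$ and $N_W$ be the numbers of grid points per side of the two cubes. Then

$$ck\le|W|\le k,\qquad|A|\ge\omega|W|,\quad\text{where }\omega:=(256d^2L^2)^{-d}.$$

Up to factors depending on $\kappa$ and $L$, the integer $B$ is of order $(n/k)^{1/(2d)}$, and $\Psi^{-1}(\kappa|A|)$ is of order $(k/\log n)^{1/(d+1)}$. Thus $r\ge c'\Phi$ once $\Phi\ge C'$, where $c',C'$ may depend on $\kappa$ and $L$. In particular, we may assume $r\ge\max(60,d+1)$. For $D':=4rB$, the maximality of $r$ gives

$$2^{-d-2}\kappa|A|\le\Psi(D')\le\kappa|A|,\tag{12}$$

and so $D'\ge D_0$.

Writing $s=\sin^2\vartheta$ with $\vartheta\in[0,\pi/2]$, we have $u=\sin^2(B\vartheta)/(B^2\sin^2\vartheta)$. Hence $0\le u\le\min(1,1/(B^2s))$. On $[0,\delta]^d$ we have $B^2s\le1/4$, so $B\vartheta\le\pi/4$ and $u\ge1/2$. Since $w$ is a binomial tail probability,

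$$0\le w\le\min(1,(4u)^{2r})\ \text{ on }[0,1]^d,\qquad w\ge1/2\ \text{ on }[0,\delta]^d.$$

As $u$ has degree $B-1$, both choices of $g$ lie in $\mathcal P_{D'}$. Both satisfy $\|g\|\le(4/\delta)^r\le B^{4r}\le e^{D'}$. For $|x|_\infty\ge\delta$, using $s\ge|x|_\infty/d$,

$$|g(x)|\le\Big(\frac{4|x|_\infty}\delta\Big)^r\Big(\frac{4d}{B^2|x|_\infty}\Big)^{2r}=\Big(\frac a{2|x|_\infty}\Big)^r.$$

At most $2^{jd}|W|$ grid points have $|x|_\infty\le2^ja$. Summing over the shells $2^{j-1}a<|x|_\infty\le2^ja$, $j\ge1$, gives

$$\sum_{i\notin W}|g(x_i)|\le2^{d+1-r}|W|.\tag{13}$$

**Step 2: a good competitor.** Let $S'$ consist of $A$ and the $m-|A|$ indices outside $W$ with smallest $|\xi_i|$. Define

$$R_1:=\sum_{i\notin W}\rho(\xi_i)+t|W\setminus A|-(n-m)t.$$

Exactly $n-m-|W\setminus A|$ indices lie outside $W\cup S'$. Therefore

$$\sum_{i\in S'\setminus A}\xi_i^2-R_1=\sum_{i\in S'\setminus A}(\xi_i^2-t)_++\sum_{i\notin W\cup S'}(t-\xi_i^2)_+.$$

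Among all $\xi_i^2$, the indices in the first sum on the right have rank at most $m+|W|$. Those in the second have rank above $m-|W|$. The right side is thus at most $|W|(\xi^2_{(m+|W|)}-\xi^2_{(m-|W|)})$. By convergence of the sample quantiles at levels $1-\nu\pm\varepsilon_0$, this is at most $C\varepsilon_0|W|$ with probability tending to one.

The residuals of $g$ vanish on $A$. On $S'\setminus A$ we have $|\xi_i|\le C$ and $|g(x_i)|\le1$. With (13), we obtain

$$R(S',g)\le R_1+C(\varepsilon_0+2^{-r})|W|.\tag{14}$$

In particular, $(S',g,D')$ is admissible in Theorem 2.

**Step 3: the sawtooth cannot be fitted.** Take any fit, with $S,D,p$ as in Theorem 2. Call $i\in W\setminus A$ *matched* if $|z_i-p(x_i)|<\sqrt t$. Note that $\sqrt t<H/2$.

Split each grid line of $W$ in the first direction into at most $N_W/M+1$ periods of the sawtooth. Strictly between two successive matched points of one period, $p$ crosses one of the levels $(j+\frac12)H$, $0\le j<M$. There are at most $MD$ such crossings on a line. By (11), $D=o(N_W)$. The number of matched points is therefore at most

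$$N_W^{d-1}(N_W/M+1+MD)\le2|W|/M.$$

All other indices in $W\setminus A$ have $\ell_i=t$. By (7), and Lemma 3 for the complement of $W$,

$$R(S,p)\ge R_1+\sum_{i\in A}\ell_i-\frac{2t|W|}M-CD^d\log n.\tag{15}$$

**Step 4: choice of constants.** Combining (2), (14) and (15), and using $D^d\log n=o(\Psi(D))$,

$$\sum_{i\in A}\ell_i+c\Psi(D)\le C\Psi(D')+C\big(\varepsilon_0+2^{-r}+1/M\big)|W|.$$

Suppose that

$$\varepsilon_0+2^{-r}+1/M\le\kappa\omega.\tag{16}$$

By (12), the right side is then at most $C\kappa|A|$, and also at most $C\Psi(D')$. Hence there is $C_2\ge1$, independent of $\kappa,L,M$ and $\varepsilon_0$, such that

$$\sum_{i\in A}\ell_i\le C_2\kappa|A|,\qquad D\le C_2rB.\tag{17}$$

Now fix

$$\rho_0:=\min(1/64,\,t_0/2),\qquad\kappa:=\frac{\rho_0}{48C_2},\qquad L:=50e^3C_2^2.$$

Then choose $M$ large, $\varepsilon_0$ small, and the lower bound on $\Phi$ large, so that (16) holds.

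**Step 5: part (c).** By (17), $t|A\setminus S|\le C_2\kappa|A|\le t|A|/2$. Thus at least $|A|/2\ge ck$ indices of $A$ belong to $S$. Each of them has $y_i\ge2^{r-1}-\|f_0\|>e^{c\Phi}$.

**Step 6: part (b).** Here $|g|\le1$ on $A$, so all replaced responses are bounded by $\|f_0\|+1+HM$. By (17), some grid line of $A$ in the first direction has $\sum\ell_i\le C_2\kappa N_A$. Parametrize its segment in $[0,\delta]^d$ by $x(1)=\delta(1-\cos\vartheta)/2$, so that $g=w\cos(r\vartheta)$.

For each integer $j\in[r/3,2r/3]$, let $I_j$ be the interval of this line on which $|\vartheta-j\pi/r|\le\pi/(3r)$. These intervals are disjoint, and $(-1)^jg\ge1/4$ on $I_j$. Each has length at least $0.7\delta/r$. By (12), $N_A/r\to\infty$, so each contains at least $N_A/(2r)$ grid points.

Call $j$ *bad* if $(-1)^jp<1/8$ throughout $I_j$. A bad $j$ contributes at least $\rho_0N_A/(2r)$ to the sum of the $\ell_i$ on the line. Hence at most $r/24$ indices are bad. The number of adjacent pairs $(j,j+1)$ without a bad index is at least

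$$r/3-2-r/12\ge h:=\lceil r/5\rceil.$$

Consequently there are $v_0<\dots<v_h$ in $[0,\delta]$ at which $p$, restricted to the line, alternates in sign and has absolute value at least $1/8$.

All terms of the divided difference $\sum_ip(v_i)/\prod_{j\ne i}(v_i-v_j)$ have the same sign. Its absolute value is therefore at least $\delta^{-h}/8$. It equals $p^{(h)}(v)/h!$ for some $v\in[0,\delta]$. By (17), $D^2\delta\le25C_2^2h^2/L$. Markov's inequality now gives

$$\|p\|\ge\frac{(h!)^2}{8(2D^2\delta)^h}\ge\frac18\Big(\frac{h^2}{2e^2D^2\delta}\Big)^h\ge\frac{e^h}8\ge\frac{e^{c'\Phi/5}}8.$$

It remains to pass to the grid. After rescaling $p$, Lemma 1(a) with $b=D^d$ gives

$$\|p\|\le\exp\big(CD\sqrt{D/N}\big)\max_i|p(x_i)|.$$

By (11), $D\sqrt{D/N}=\varphi\,(D/k^{1/d})^{1/2}=o(\Phi)$. Since $\|\hat f-f_0-p\|\le n^{-2}$, we conclude that $\max_i|\hat f(x_i)-f_0(x_i)|\ge e^{c\Phi}$ whenever $\Phi$ exceeds a sufficiently large constant. ∎
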